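\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newcommand{\trp}{{\sf T}}
\newcommand\eop{\hfill$\Box$\medskip}
\newcommand\thb{\overline{\theta}}
\newcommand\R{\mathbb{R}}
\newcommand\eff{{\rm eff}}
\newcommand\effs{{\rm eff}_{\rm s}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Bounds on the worst-case D-efficiency of saturated designs\\ and of the $p$-step-ahead algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-step-ahead algorithm of Freise, Gaffke and Schwabe, run with consistent estimators, is asymptotically
D-optimal if some saturated design is locally D-optimal at the true parameter point.
We ask how much can be lost when no such design exists.
For arbitrary models the best saturated design has D-efficiency at least $1/e$, and this constant is known
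to be optimal. We show that the condition of saturated identifiability raises the constant to $\pi/(2e)>0.577$
in every dimension $p$. Here the experimental region is assumed to be path-connected, the parameter point to be interior,
and the information to be given by a weighted gradient of the mean response.
For models whose information matrices are those of a weighted polynomial regression in one variable,
the efficiency exceeds $0.623$. Both bounds carry over to the algorithm if its estimators are strongly consistent.
In the opposite direction, for every $p\ge2$ and $\varepsilon>0$ an analytic model satisfying all these
conditions is constructed in which the asymptotic efficiency of the algorithm is at most
$(3/4)^{1-1/p}+\varepsilon$, whatever estimators it uses. The value $(3/4)^{1-1/p}$ is the exact worst case
for $p=2$ and, among models of polynomial type, for $p=3$. In the other cases a gap remains.
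\end{abstract}

\section{Introduction}
Adaptive versions of Wynn's algorithm for D-optimal nonlinear regression design were shown to be
asymptotically optimal by Freise, Gaffke and Schwabe \cite{FGS-glm,FGS-ls}, for generalized linear models
and for models with ``saturated identifiability''. In \cite{FGS} the same authors introduced the
$p$-step-ahead algorithm, where $p$ is the dimension of the parameter. It samples in batches, each batch being
the best saturated ($p$-point) design at the current estimate. They proved asymptotic D-optimality
under the additional condition that a saturated design is locally D-optimal among all designs
at the true parameter point. Sufficient conditions for this are provided by Yang \cite{Yang},
Dette and Melas \cite{DM}, Hu, Yang and Stufken \cite{HYS} and, for weighted polynomial regression,
by Dette and Trampisch \cite{DT}. Those results do not bound the loss when the condition fails.

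The available general bound comes from convex geometry. The lemma of Dvoretzky and Rogers \cite{DR} implies that
the best saturated design has D-efficiency at least $(p!/p^p)^{1/p}>1/e$, see also Nikolov \cite{Nik}.
Pe{\l}czy\'nski and Szarek \cite{PS} refined this bound in terms of the support size of the optimal design
(see also \cite{FNZ}), and they showed that $1/e\approx0.368$ cannot be improved as $p\to\infty$.
Recently Zhang \cite{Zhang1} found the sharp exponential rate for support sizes proportional to $p$.
We are not aware of a constant better than $1/e$ for Chebyshev systems or for models with
saturated identifiability.

In the present paper saturated identifiability, which in \cite{FGS} serves to prove consistency,
is shown to control efficiency as well. On a path-connected region it forces all ordered determinants of gradients
to have one sign. The sum of their absolute values is then a Pfaffian, to which the isoperimetric method of
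Schoenberg \cite{Sch} and Nudel'man \cite{Nud} applies. This yields the constant $\pi/(2e)$. For models of
polynomial type it yields $0.623$, whereas the bound of \cite{PS} tends to $1/2$ for them.
A family of examples shows that no constant above $3/4$ is valid for all $p$, even for models on an interval
which belong to both model classes of \cite{FGS}. We do not determine the best constant.

Section 2 fixes notation and conditions, and Section 3 recalls the algorithm. The lower bounds are stated
in Section 4 and the examples in Section 5. The proofs are collected in the appendix.

\section{General framework}
Let $p\ge2$. As in \cite{FGS}, the following is assumed throughout. The experimental region ${\cal X}$ and the
parameter space $\Theta$ are compact metric spaces. The mean response $\mu(x,\theta)\in\R$ and the vectors
$f_\theta(x)\in\R^p$ are continuous in $(x,\theta)$, and $f_\theta({\cal X})$ spans $\R^p$ for each $\theta$.
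A design $\xi$ is a finitely supported probability measure on ${\cal X}$, with information matrix
\[
M(\xi,\theta)=\sum_x\xi(x)\,f_\theta(x)f_\theta^\trp(x).
\]
It is saturated if it has exactly $p$ support points. Let $d_*(\theta)$ and $d_{{\rm s}*}(\theta)$ be the maxima of
$\det M(\xi,\theta)$ over all designs and over all saturated designs, respectively. Then
\begin{equation}\label{ds}
d_{{\rm s}*}(\theta)=p^{-p}\max_{z_1,\ldots,z_p\in{\cal X}}\bigl(\det[f_\theta(z_1),\ldots,f_\theta(z_p)]\bigr)^2 .
\end{equation}
The D-efficiencies of a design $\xi$ and of the best saturated design are
\[
\eff(\xi,\theta)=\bigl(\det M(\xi,\theta)/d_*(\theta)\bigr)^{1/p},\qquad
\effs(\theta)=\bigl(d_{{\rm s}*}(\theta)/d_*(\theta)\bigr)^{1/p}.
\]
The condition of saturated D-optimality at $\thb$ from \cite{FGS} says that $\effs(\thb)=1$.
We replace it by some of the following conditions. The first is saturated identifiability.

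\medskip\noindent{\em Condition} (SI)\\
If $z_1,\ldots,z_p\in{\cal X}$ are distinct and $\mu(z_j,\theta)=\mu(z_j,\theta')$ for all $j$, then $\theta=\theta'$.

\medskip\noindent{\em Condition} (G)$(\thb)$\\
$\Theta\subseteq\R^p$, the point $\thb$ is interior to $\Theta$, each function $\mu(x,\cdot)$ is differentiable
at $\thb$, and $f_{\thb}(x)=c(x)\nabla\mu(x,\thb)$ with some $c(x)>0$.

\medskip\noindent{\em Condition} (P)$(\thb)$\\
$f_{\thb}(x)=\psi(x)\,A\,\bigl(1,t(x),\ldots,t(x)^{p-1}\bigr)^\trp$ with a nonsingular matrix $A$ and
real functions $\psi$ and $t$ on ${\cal X}$.

\medskip
At interior points, (G) follows from the gradient condition (b5) of \cite{FGS}, and also from its condition
$({\rm GLM}^*)$ for generalized linear models. A model satisfying (P) is said to be of polynomial type.

\medskip\noindent{\em Example 1: Polynomial type.}\\
Every generalized linear model with predictor $\vartheta_0+\vartheta_1x+\ldots+\vartheta_{p-1}x^{p-1}$
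satisfies (P), for any link and variance function. So do the Michaelis--Menten model and the exponential
decay model. The Emax model $\vartheta_0+\vartheta_1x/(\vartheta_2+x)$, where $\vartheta_1\not=0$, $\vartheta_2>0$
and $x\ge0$, satisfies (P) with $p=3$, $t(x)=x$ and $\psi(x)=(\vartheta_2+x)^{-2}$.

\medskip\noindent{\em Example 2: Sums of exponentials.}\\
Let $\mu(x,\theta)=\sum_{j=1}^s\alpha_j\exp(-\beta_jx)$ on an interval, where $p=2s$, all $\alpha_j\not=0$ and
$\beta_1<\ldots<\beta_s$. A nonzero exponential sum with at most $p$ terms has at most $p-1$ real zeros, so (SI) holds.
At interior points (G) holds for any positive continuous variance function, $c(x)$ being the reciprocal
standard deviation.

\section{The $p$-step-ahead algorithm}
The algorithm starts from arbitrary design points. At stage $k$ it computes an estimate
$\widehat\theta_k\in\Theta$ from all data obtained so far. It then observes responses at $p$ further points which attain the maximum
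in (\ref{ds}) for $\theta=\widehat\theta_k$. Let $\xi_k$ be the empirical distribution of the design points
used up to stage $k$, and let $\thb$ be the true parameter point. We need two results of \cite{FGS}.

\begin{itemize}
\item[(R1)] (Corollary 4.1 there.) If $\widehat\theta_k\to\thb$ almost surely, then
$\liminf_{k\to\infty}\eff(\xi_k,\thb)\ge\effs(\thb)$ almost surely.
\item[(R2)] (Theorem 5.1 there.) Assume (SI) and $Y_i=\mu(X_i,\thb)+e_i$. Assume that, with respect to some
filtration, the batches of design points are predictable and the batches of errors are square integrable martingale
differences whose conditional second moments have an almost surely finite supremum.
Then the least squares estimators converge to $\thb$ almost surely.
\end{itemize}

\section{Lower bounds on the efficiency}
For $v_1,\ldots,v_N\in\R^p$, weights $w_1,\ldots,w_N\ge0$ and $I=\{i_1<\ldots<i_p\}$ we write
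\[
\Delta_I=\det[v_{i_1},\ldots,v_{i_p}],\qquad w^I=\prod_{i\in I}w_i,\qquad D=\max_I|\Delta_I|,\qquad
M=\sum_{i=1}^Nw_iv_iv_i^\trp .
\]
The Cauchy--Binet formula gives $\det M=\sum_Iw^I\Delta_I^2$.
The first lemma carries an argument of Mairhuber \cite{Mai} over to nonlinear models.

\begin{lemma}\label{lem-sign}
Assume {\rm(SI)} and {\rm(G)}$(\thb)$, and let ${\cal X}$ be path-connected. Then every finite subset of ${\cal X}$
can be enumerated as $x_1,\ldots,x_N$ in such a way that, for $v_i=f_{\thb}(x_i)$, the determinants $\Delta_I$ are
all nonnegative or all nonpositive.
\end{lemma}

For $N\ge p$ define
\[
\kappa(p,N)=\prod_{m}\Bigl(\frac1N\cot\frac{m\pi}{2N}\Bigr)^2,
\]
where $m$ runs through the positive integers among $p-1,\,p-3,\,p-5,\ldots$.
The next lemma is in substance the isoperimetric inequality for polygonal lines, see \cite{Nud} and, for
closed curves, \cite{Sch}. We include a proof of the form needed here.

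\begin{lemma}\label{lem-pf}
For any $v_1,\ldots,v_N$ spanning $\R^p$ and any positive weights with sum $1$,
\[
\Bigl(\sum_Iw^I\Delta_I\Bigr)^2\le\kappa(p,N)\,\det M .
\]
\end{lemma}

\begin{theorem}\label{th-si}
Assume {\rm(SI)} and {\rm(G)}$(\thb)$, and let ${\cal X}$ be path-connected. Let $N$ be the support size of
some locally D-optimal design at $\thb$. Then
\[
\effs(\thb)\ \ge\ \frac{1}{p\,\kappa(p,N)^{1/p}}\ \ge\ \frac{\pi}{2e}\ >\ 0.577 .
\]
\end{theorem}

\noindent{\em Remarks.}\\
1. The proof uses only the conclusion of Lemma \ref{lem-sign}. So the bounds also hold for linear regression on
any Chebyshev or weak Chebyshev system on an interval.\\
2. Neither (SI) nor path-connectedness can be dropped. By \cite{PS} there are finite sets of vectors in $\R^p$
for which $\effs\to1/e$ as $p\to\infty$. After a small perturbation any $p$ of the vectors are linearly independent, and they define
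a linear model with (SI) on a finite region. Joining the vectors to the origin by segments gives a linear model on an interval
with the same value of $\effs$.
\eop

For models of polynomial type more can be said, and neither (SI) nor connectedness is needed.
The case $p=3$ rests on the following lemma.

\begin{lemma}\label{lem-five}
If $p=3$, $N=5$, $D\le1$ and $\sum_iw_i=3$, then $\det M\le16/9$.
\end{lemma}

\begin{theorem}\label{th-pol}
Assume {\rm(P)}$(\thb)$, and let $C=0.91596\ldots$ be Catalan's constant. Then:\\[.5ex]
{\rm(i)} \ $\effs(\thb)\ge2\exp(-4C/\pi)>0.623$.\\[.5ex]
{\rm(ii)} If $p=2$ then $\effs(\thb)^2\ge3/4$. If $p\ge3$ then
\[
\effs(\thb)^p\ \ge\ \frac9{16}\prod_{m=4}^p\Bigl(1-\frac1{2m}\Bigr)^{m-1}.
\]
\end{theorem}

The bound for $p=2$ holds in every model and is already contained in \cite{PS}.
By (R1) and (R2) the theorems transfer to the algorithm.

\begin{corollary}\label{cor}
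Let the estimators used by the $p$-step-ahead algorithm be strongly consistent.
Under the assumptions of Theorem \ref{th-si},
\[
\liminf_{k\to\infty}\eff(\xi_k,\thb)\ge\pi/(2e)\quad\mbox{almost surely.}
\]
In particular, this holds for least squares estimators under the error assumptions of {\rm(R2)}.
Under {\rm(P)}$(\thb)$ the bounds of Theorem \ref{th-pol} hold almost surely with
$\liminf_k\eff(\xi_k,\thb)$ in place of $\effs(\thb)$.
\end{corollary}

\section{Models with efficiency close to three quarters}
Consider models of the form
\begin{equation}\label{model}
\mu(x,\theta)=G\bigl(\vartheta_0+\vartheta_1x+\ldots+\vartheta_{p-1}x^{p-1}\bigr),\qquad
f_\theta(x)=\nabla\mu(x,\theta),
\end{equation}
where ${\cal X}$ is a compact interval, $\Theta\subseteq\R^p$ is a closed ball, and $G$ is real analytic on $\R$ with $G'>0$.
They satisfy (SI), because $G$ is injective and a polynomial of degree less than $p$ is determined by $p$ values.
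They also satisfy (P), condition (G) at interior points, and conditions (b5) and $({\rm GLM}^*)$ of \cite{FGS}.

\begin{theorem}\label{th-ex}
For every $p\ge2$ and $\varepsilon>0$ there is a model (\ref{model}) such that, for every $\thb\in\Theta$ and
every path of the $p$-step-ahead algorithm with arbitrary estimates in $\Theta$,
\[
\limsup_{k\to\infty}\eff(\xi_k,\thb)\le(3/4)^{1-1/p}+\varepsilon .
\]
Moreover, $\effs(\thb)\le(3/4)^{1-1/p}+\varepsilon$ for every $\thb\in\Theta$.
\end{theorem}

\noindent{\em Remarks.}\\
1. The loss occurs on the whole parameter space, and no choice of estimators or of tie-breaking avoids it.
In the same models the adaptive Wynn algorithm with least squares estimators is asymptotically
D-optimal, under the error assumptions of \cite{FGS-ls}.\\
2. The function $G$ in the proof is a multiple of the distribution function of a normal mixture.
The vectors $f_\theta(x)$ imitate the edge vectors of a triangulated polygon, which is a series-parallel graph.
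Such graphs also appear in a related problem on submatrices \cite{Nes}. For the determinant problem over
general unimodular systems see \cite{Zhang2}.
\eop

Let $E_p$ be the infimum of $\effs(\thb)$ over all models of polynomial type in dimension $p$.
Theorems \ref{th-pol} and \ref{th-ex} give $E_2=(3/4)^{1/2}$ and $E_3=(3/4)^{2/3}$, as well as the following
bounds, which are rounded outwards.

\begin{center}
\begin{tabular}{l|ccccccc}
$p$ & 2 & 3 & 4 & 5 & 6 & 10 & $p\to\infty$\\ \hline
lower bound on $E_p$ & 0.866 & 0.825 & 0.783 & 0.756 & 0.736 & 0.694 & 0.623\\
upper bound on $E_p$ & 0.867 & 0.826 & 0.806 & 0.795 & 0.787 & 0.772 & 0.750
\end{tabular}
\end{center}

Under the assumptions of Theorem \ref{th-si}, the best constant valid for all $p$ lies between $\pi/(2e)$ and $3/4$.
We have not been able to decide, for either class, whether $(3/4)^{1-1/p}$ is the exact worst case for all $p$.

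\begin{appendix}
\section{Appendix}
\subsection{Proofs of the lemmas}

\noindent{\bf Proof of Lemma \ref{lem-sign}}\\[.5ex]
Choose a closed ball $B\subseteq\Theta$ with center $\thb$. For a tuple $z=(z_1,\ldots,z_p)$ of distinct points put
\[
T_z(\theta)=\bigl(\mu(z_j,\theta)-\mu(z_j,\thb)\bigr)_{j=1}^p,\qquad
\Delta(z)=\det[f_{\thb}(z_1),\ldots,f_{\thb}(z_p)].
\]
By (SI), $\thb$ is the only zero of $T_z$, so the Brouwer degree of $T_z$ on $B$ with respect to $0$ is defined.
By homotopy invariance it is constant when $z$ moves continuously through tuples of distinct points.
If $\Delta(z)\not=0$, then by (G) the Jacobian determinant of $T_z$ at $\thb$ has the sign of $\Delta(z)$,
and the degree equals this sign. Hence:
\begin{equation}\label{motion}
\mbox{if a collision-free motion leads from $z$ to $z'$, then }\ \Delta(z)\,\Delta(z')\ge0 .
\end{equation}

Let a finite set be given. We may assume that it contains a tuple $z$ with $\Delta(z)\not=0$.
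A path-connected metric space is arcwise connected. Join the given points one after another to the part already
constructed, stopping each arc when it first meets that part. This yields a finite tree in ${\cal X}$ containing the set.

In a tree, any set of $p$ points can be moved without collisions onto any other set of $p$ positions. Indeed, join a vacant
target position by an arc to a point which is not at a target position. Shift the points on this arc
towards the vacancy, the nearest first, each to the place vacated before it. This fills one more target position.

Suppose that the tree has a branch point, and take three short branches issuing from it. Move the points of $z$ so that
two of them lie on two of these branches and the others lie outside all three. Exchange the two points by way of the third
branch, and then reverse the first motion. The result is $z$ with two components interchanged,
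contradicting (\ref{motion}).

So the tree is an arc. Enumerate the set along this arc. Any two increasing tuples on an arc are joined by a
collision-free motion, and (\ref{motion}) gives the assertion.
\eop

\noindent{\bf Proof of Lemma \ref{lem-pf}}\\[.5ex]
Write $Z=\sum_Iw^I\Delta_I$. We may assume $Z\not=0$.

\smallskip\noindent\underline{Step 1.} Let $p$ be even, and allow positive weights with any sum. We show that
\begin{equation}\label{step1}
Z^2\le\det M\,\prod_{k=1}^{p/2}\lambda_k^2
\end{equation}
for some numbers $\lambda_k>0$ satisfying
\begin{equation}\label{angles}
\sum_{j=1}^N\arctan(w_j/\lambda_k)\ge(2k-1)\,\pi/2 .
\end{equation}
Let $V=[v_1,\ldots,v_N]$, $W={\rm diag}(w_1,\ldots,w_N)$, and let $S$ be the $N\times N$ matrix with entries
$S_{jl}={\rm sgn}(l-j)$. The minor summation formula \cite{dB,Oka} states that, for even $p$, the sum of all
$p\times p$ minors of a $p\times N$ matrix $T$ is the Pfaffian of $TST^\trp$. Taking $T=VW$ gives
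\[
Z^2=\det(VWSWV^\trp)=\det M\cdot\det(UKU^\trp),
\]
where $U=M^{-1/2}VW^{1/2}$ and $K=W^{1/2}SW^{1/2}$.
Since $UU^\trp=I_p$, the last determinant is at most the product of the $p$ largest singular values of $K$.
The matrix $K$ is real and skew-symmetric. Its nonzero eigenvalues come in pairs $\pm{\rm i}\lambda$ with $\lambda>0$,
and each pair contributes the singular value $\lambda$ twice.

The matrix $K$ is similar to $SW$. Let $SWy={\rm i}\lambda y$ with $y\not=0$ and $\lambda>0$, and put
\[
c_j=\sum_{l>j}w_ly_l-\sum_{l\le j}w_ly_l,\qquad 0\le j\le N.
\]
Then $c_N=-c_0$, $c_{j-1}-c_j=2w_jy_j$ and $c_{j-1}+c_j=2{\rm i}\lambda y_j$. Hence
\[
c_j=c_{j-1}\,\frac{\lambda+{\rm i}w_j}{\lambda-{\rm i}w_j}=c_{j-1}\exp\bigl(2{\rm i}\arctan(w_j/\lambda)\bigr).
\]
So $c_0$ determines $y$ linearly. It follows that $c_0\not=0$ and that the eigenvalue is simple.
From $c_N=-c_0$ we see that $\sum_j\arctan(w_j/\lambda)$ is a positive odd multiple of $\pi/2$.
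This sum is strictly decreasing in $\lambda$. Thus the $k$-th largest such $\lambda$ satisfies (\ref{angles}),
and (\ref{step1}) follows.

\smallskip\noindent\underline{Step 2.} Now let $\sum_jw_j=1$. By concavity,
$\sum_j\arctan(w_j/\lambda)\le N\arctan\bigl(1/(N\lambda)\bigr)$. Hence, for $0<m<N$,
\begin{equation}\label{cot}
\sum_{j=1}^N\arctan(w_j/\lambda)\ge\frac{m\pi}2\quad\mbox{implies}\quad\lambda\le\frac1N\cot\frac{m\pi}{2N}.
\end{equation}
Together with Step 1 this proves the lemma for even $p$.

\smallskip\noindent\underline{Step 3.} Let $p$ be odd. Embed the vectors in $\R^{p+1}$ and append the last unit vector with
a weight $\tau>0$. This multiplies both $Z$ and $\det M$ by $\tau$. Step 1 gives
\[
Z^2\le\det M\ \frac{\lambda_1^2}{\tau}\prod_{k=2}^{(p+1)/2}\lambda_k^2,\qquad\mbox{where }\
\sum_{j=1}^N\arctan\frac{w_j}{\lambda_k}\ge(k-1)\pi+\arctan\frac{\lambda_k}{\tau}.
\]
For $k\ge2$ apply (\ref{cot}) with $m=2k-2$. This bounds the product by $\kappa(p,N)$.
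For $k=1$ we get $\arctan(\lambda_1/\tau)\le1/\lambda_1$. If $\lambda_1\ge1$, it follows that
\[
\tau\ge\lambda_1\cot(1/\lambda_1)\ge\lambda_1^2\cos(1/\lambda_1)\ge\lambda_1^2-1/2 .
\]
So in any case $\lambda_1^2\le\tau+1$, and letting $\tau\to\infty$ completes the proof.
\eop

\noindent{\bf Proof of Lemma \ref{lem-five}}\\[.5ex]
We use the following planar bound. If vectors in $\R^2$ have all determinants of modulus at most $1$ and
total weight $\omega$, then
\begin{equation}\label{plane}
\det M\le\omega^2/3 .
\end{equation}
Indeed, optimal weights can be concentrated on three vectors (see the beginning of Appendix A.2), and
then $\det M\le w_1w_2+w_1w_3+w_2w_3\le\omega^2/3$.
By continuity we may assume that the five weights of the lemma are positive. They are kept fixed.

\smallskip\noindent\underline{Step 1: some $\Delta_I$ vanishes.}
Let $v_3,v_4,v_5$ lie in a plane through the origin, and let $v_1$ be at least as far from it as $v_2$. We may assume $\det M>0$.
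After a linear map of determinant $\pm1$ the plane is $\R^2\times\{0\}$, $v_1=(0,0,1)^\trp$, and
$v_2=(c^\trp,\beta)^\trp$ with $c\in\R^2$ and $|\beta|\le1$. Regard $v_3,v_4,v_5$ as vectors in $\R^2$, and put
$M'=\sum_{i\ge3}w_iv_iv_i^\trp$ and $s=w_1+w_2$. Then
\[
\det M=(w_1+w_2\beta^2)\det M'+w_1w_2\,c^\trp{\rm adj}(M')\,c\ \le\ s\,\det\Bigl(M'+\frac{w_1w_2}{s}\,cc^\trp\Bigr).
\]
The determinants formed from $c,v_3,v_4,v_5$ are, up to sign, those $\Delta_I$ with $1\in I$. The total weight on the right is at most
$3-s+s/4$. So (\ref{plane}) gives $\det M\le s\,(3-3s/4)^2/3$. On $[0,3]$ this is maximal at $s=4/3$, with value $16/9$.

\smallskip\noindent\underline{Step 2: structure of a maximizer.}
The row space of a $3\times5$ matrix of rank $3$ and its orthogonal complement have, up to signs and a common factor, the
same maximal minors on complementary index sets. So the arrays $(|\Delta_I|)$ which occur are exactly the arrays
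\[
a_{lm}=\bigl|\det[u_l,u_m]\bigr|,\qquad\{l,m\}=\{1,\ldots,5\}\setminus I,
\]
with $u_1,\ldots,u_5\in\R^2$. We have $\det M=\sum_{l<m}\gamma_{lm}a_{lm}^2$ with fixed coefficients
$\gamma_{lm}=w^I>0$. The arrays with all $a_{lm}\le1$ form a compact set, since the signed arrays are the solutions of the
Pl\"ucker equations. Take a maximizer. By Step 1 we may assume that all $a_{lm}>0$.

After sign changes and relabeling, the $u_l$ lie in a half-plane and are ordered by angle. Then
\begin{equation}\label{pl}
a_{ik}a_{jl}=a_{ij}a_{kl}+a_{il}a_{jk}\qquad\mbox{for }\ i<j<k<l .
\end{equation}
Regard the indices as the vertices of a convex pentagon, and call a side or diagonal $lm$ tight if $a_{lm}=1$.
Each vertex $l$ lies on at least two tight segments. Otherwise $u_l$ could be moved both ways along a line without
violating a constraint, whereas $\det M$ is strictly convex in $u_l$.
By (\ref{pl}), two tight segments without a common vertex must cross.

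Suppose that a side is tight, say $12$. Then no segment among $3,4,5$ is tight, so each of these vertices
is joined to both $1$ and $2$ by tight segments. But $23$ and $15$ do not cross, a contradiction.
Hence no side is tight, and all five diagonals are.

\smallskip\noindent\underline{Step 3: comparison with degenerate arrays.}
Let $b_i\in(0,1)$ and $\gamma_i$ be the values of $a$ and $\gamma$ on the side opposite to vertex $i$, with indices modulo $5$.
Let $\Gamma$ be the sum of all ten coefficients. Then
\[
\det M=\Gamma-\sum_i\gamma_i(1-b_i^2),\qquad\mbox{and}\qquad b_{i-1}b_{i+1}=1-b_i\ \mbox{ by (\ref{pl}).}
\]
Put $\pi_i=b_{i-2}b_ib_{i+2}$. Then $\pi_i=b_{i+3}(1-b_{i+1})=b_{i-2}+b_{i+2}-1$. Since $\pi_i\le b_i$,
\[
\pi_{i-1}+\pi_{i+1}=b_{i-1}b_{i+1}(b_{i+2}+b_{i-2})=(1-b_i)(1+\pi_i)\le1-b_i^2 .
\]
Furthermore,
\[
b_{i-1}+b_i+b_{i+1}=2-(1-b_{i-1})(1-b_{i+1})=2-b_i\pi_i .
\]
Hence $\sum_kb_k=3+(1-b_i)\pi_i\ge3$, and so $\sum_k\pi_k=2\sum_kb_k-5\ge1$. It follows that
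\[
\det M\le\Gamma-\sum_k\pi_k(\gamma_{k-1}+\gamma_{k+1})\le\max_k\,(\Gamma-\gamma_{k-1}-\gamma_{k+1}).
\]
The number $\Gamma-\gamma_{k-1}-\gamma_{k+1}$ is the value of $\det M$ for $u_k=(1,0)^\trp$,
$u_{k+1}=u_{k+2}=(1,1)^\trp$ and $u_{k+3}=u_{k+4}=(0,1)^\trp$. By Step 1 it is at most $16/9$.
\eop

\subsection{Proofs of the theorems}
We first recall a standard fact. Let weights with sum $1$ maximize $\det M$ for a spanning system of vectors.
By the equivalence theorem \cite{KW}, $v_i^\trp M^{-1}v_i=p$ whenever $w_i>0$.
Suppose that the matrices $v_iv_i^\trp$ lie in a linear space of dimension $n$. By Carath\'eodory's theorem for cones, $M$ is a positive
combination of at most $n$ of those with $w_i>0$. Multiplying by $M^{-1}$ and taking traces shows that the new weights again have sum $1$.
So $n$ support points suffice. In the plane $n=3$. For vectors of polynomial type,
\begin{equation}\label{ptype}
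v_i=\psi_i\,A\,(1,t_i,\ldots,t_i^{p-1})^\trp,
\end{equation}
one can take $n=2p-1$, the dimension of the space of Hankel matrices.

\medskip\noindent{\bf Proof of Theorem \ref{th-si}}\\[.5ex]
Enumerate the support of the optimal design according to Lemma \ref{lem-sign}. Let $v_i=f_{\thb}(x_i)$, and let $w_i$ be the weights.
Since the $\Delta_I$ have a common sign, Lemma \ref{lem-pf} gives
\[
d_*(\thb)=\sum_Iw^I\Delta_I^2\le D\,\Bigl|\sum_Iw^I\Delta_I\Bigr|\le D\sqrt{\kappa(p,N)\,d_*(\thb)} .
\]
By (\ref{ds}), $D^2\le p^p\,d_{{\rm s}*}(\thb)$. Hence
\begin{equation}\label{main}
d_*(\thb)\le p^p\,\kappa(p,N)\,d_{{\rm s}*}(\thb),
\end{equation}
which is the first inequality of the theorem.

From $\cot y\le1/y$ we get $\kappa(p,N)\le\prod_m\bigl(2/(m\pi)\bigr)^2$. By concavity,
$2\log m\ge\int_{m-1}^{m+1}\log s\,{\rm d}s$. The intervals $[m-1,m+1]$ tile $[0,p]$ if $p$ is even and $[1,p]$ if $p$ is odd.
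So $\kappa(p,N)$ is at most $(2/\pi)^p(e/p)^p$ for even $p$, and at most $(2/\pi)^{p-1}e^{-1}(e/p)^p$ for odd $p$.
Since $1/e<2/\pi$, in both cases $p^p\kappa(p,N)\le(2e/\pi)^p$.
\eop

\noindent{\bf Proof of Theorem \ref{th-pol}}\\[.5ex]
(i) \ Take an optimal design with $N\le2p-1$ support points. Its vectors have the form (\ref{ptype}).
Changing the signs of some vectors affects neither $M$ nor $D$, so let all $\psi_i\ge0$, and let $t_1\le\ldots\le t_N$.
By Vandermonde's formula the $\Delta_I$ have a common sign, and (\ref{main}) follows as above.
Since $y\cot y$ decreases on $(0,\pi/2)$, we have $\kappa(p,N)\le\kappa(p,2p)$.

The function $g(s)=\log\cot\bigl(s\pi/(4p)\bigr)$ is convex on $(0,p]$, so $2g(m)\le\int_{m-1}^{m+1}g$.
Moreover $\int_0^pg=4Cp/\pi$, because $\int_0^{\pi/4}\log\cot y\,{\rm d}y=C$. For even $p$ this gives
\[
p^p\kappa(p,2p)=2^{-p}\exp\Bigl(2\sum_mg(m)\Bigr)\le2^{-p}\exp(4Cp/\pi).
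\]
For odd $p$ the same computation yields the additional factor $2p\exp(-\int_0^1g)$ on the right.
Since $\tan y\le4y/\pi$ on $[0,\pi/4]$, we have $g(s)\ge\log(p/s)$. So this factor is at most $2/e<1$, and (i) follows.

\smallskip\noindent
(ii) \ Let $\rho_p$ be the largest constant such that
\begin{equation}\label{rho}
\rho_p\det M\le\Bigl(\frac1p\sum_iw_i\Bigr)^pD^2
\end{equation}
for all finite systems (\ref{ptype}) and all nonnegative weights. Then $\effs(\thb)^p\ge\rho_p$ by (\ref{ds}).
To bound $\rho_p$ from below it suffices to consider spanning systems with optimal weights, all positive, and $N\le2p-1$.
Thus $\rho_2\ge3/4$ by (\ref{plane}), and $\rho_3\ge9/16$ by Lemma \ref{lem-five}.

For $p\ge4$ we use a projection step as in \cite{DR}. Scale the weights to have sum $p$, and transform the vectors linearly so that
$M=I_p$. By the equivalence theorem all $v_i$ are unit vectors. Some weight, say $w_1$, is at least $p/(2p-1)$.
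Let $v_2',\ldots,v_N'$ be the orthogonal projections of $v_2,\ldots,v_N$ onto $v_1^\perp\cong\R^{p-1}$.
Then $\sum_{i\ge2}w_iv_i'v_i'^\trp=I_{p-1}$. The determinants formed from the $v_i'$ are, up to sign, those $\Delta_I$ with $1\in I$.

The linear forms vanishing at $v_1$ correspond to the polynomials of degree less than $p$ which are divisible by $t-t_1$.
Hence the $v_i'$ are again of the form (\ref{ptype}), in dimension $p-1$ and with factors $\psi_i(t_i-t_1)$.
Applying (\ref{rho}) to them gives
\[
\rho_{p-1}\le\Bigl(\frac{p-w_1}{p-1}\Bigr)^{p-1}D^2\le\Bigl(\frac{2p}{2p-1}\Bigr)^{p-1}D^2 .
\]
Therefore $\rho_p\ge\rho_{p-1}\bigl(1-1/(2p)\bigr)^{p-1}$, and (ii) follows by induction.
\eop

\noindent{\bf Proof of Theorem \ref{th-ex}}\\[.5ex]
\underline{Step 1: a finite system.}
Let ${\bf e}_0,\ldots,{\bf e}_{p-1}$ be the unit vectors of $\R^p$. For $0\le\eta<1$ put
\[
u_{2k}={\bf e}_k\quad(0\le k\le p-1),\qquad u_{2k+1}=(1-\eta)({\bf e}_k+{\bf e}_{k+1})\quad(0\le k\le p-2).
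\]
Give the weight $w_s=1/(3p)$ to the even indices $s$ with $0<s<2p-2$, and $w_s=2/(3p)$ to all others. The weights have sum $1$.
Let $M_\eta=\sum_sw_su_su_s^\trp$. The matrix $3pM_0$ is tridiagonal, with diagonal $(4,5,\ldots,5,4)$ and off-diagonal entries $2$.
Gaussian elimination gives the pivots $4,\ldots,4,3$. Hence
\[
\det M_0=p^{-p}\,(4/3)^{p-1}.
\]
By continuity we can fix $\eta>0$ and $\delta>0$ such that
\begin{equation}\label{target}
(\det H/\det H')^{1/p}\le(3/4)^{1-1/p}+\varepsilon
\end{equation}
for all nonnegative definite $H,H'$ with $\Vert H-I_p/p\Vert\le2\delta$ and $\Vert H'-M_\eta\Vert\le\delta$.

Let ${\cal C}$ be the union of the segments $[0,u_s]$. A zero-one matrix whose ones are consecutive in each column is totally
unimodular. So the maximum of $|\det|$ on ${\cal C}^p$ is $1$. Since $\eta>0$, it is attained only at the permutations of
$({\bf e}_0,\ldots,{\bf e}_{p-1})$. If compact sets converge to ${\cal C}$ in the Hausdorff metric, then all limit points of their
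maximizing $p$-tuples are maximizers for ${\cal C}$. Consequently there is a $\delta'>0$ with the following property.

\begin{itemize}
\item[$(*)$] Let ${\cal C}'$ be compact and within Hausdorff distance $\delta'$ of ${\cal C}$. If $(y_1,\ldots,y_p)$ maximizes
$|\det|$ on ${\cal C}'^p$ and $\Vert\overline y_j-y_j\Vert\le\delta'$ for all $j$, then
$\Vert\frac1p\sum_j\overline y_j\overline y_j^\trp-I_p/p\Vert\le\delta$.
\end{itemize}

\noindent\underline{Step 2: the model.}
For $0<q<1$ let $x_s=q^{-s}$ for $0\le s\le2p-2$, let ${\cal X}=[x_0,x_{2p-2}]$, and put
\[
L={\rm diag}\bigl(q^{j^2}\bigr)_{j=0}^{p-1},\qquad h(x)=(1,x,\ldots,x^{p-1})^\trp,
\]
\[
c_{2k}=q^{k^2},\qquad c_{2k+1}=(1-\eta)\,q^{k(k+1)},\qquad u_s(q)=c_s\,L\,h(x_s).
\]
The $j$-th coordinate of $u_{2k}(q)$ is $q^{(j-k)^2}$, and that of $u_{2k+1}(q)$ is $(1-\eta)\,q^{(j-k)(j-k-1)}$.
Hence $u_s(q)\to u_s$ as $q\to0$.

For $R>0$ let $G$ be a primitive of
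\[
G'(y)=\sum_sc_s\exp\bigl(-R(y-x_s)^2\bigr).
\]
At $\theta^\circ=(0,1,0,\ldots,0)^\trp$ the model (\ref{model}) has $f_{\theta^\circ}(x)=G'(x)h(x)$.
Let $s(x)$ be the index of a point $x_s$ nearest to $x$. For fixed $q$ and $R\to\infty$,
\[
\sup_{x\in{\cal X}}\bigl\Vert Lf_{\theta^\circ}(x)-\exp\bigl(-R(x-x_{s(x)})^2\bigr)\,u_{s(x)}(q)\bigr\Vert\to0 .
\]
So $Lf_{\theta^\circ}(x_s)\to u_s(q)$, and $Lf_{\theta^\circ}({\cal X})$ converges in the Hausdorff metric to the union of the
segments $[0,u_s(q)]$.

Let $\xi^\circ$ be the design with weights $w_s$ at the points $x_s$. Choose first $q$ small, then $R$ large, and then a
small closed ball $\Theta$ around $\theta^\circ$. In this way we achieve, for all $\theta,\thb\in\Theta$, that
$Lf_\theta({\cal X})$ is within Hausdorff distance $\delta'$ of ${\cal C}$, and that
\[
\sup_{x\in{\cal X}}\Vert Lf_\theta(x)-Lf_{\thb}(x)\Vert\le\delta',\qquad
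\Vert L\,M(\xi^\circ,\thb)\,L-M_\eta\Vert\le\delta .
\]

\noindent\underline{Step 3: the algorithm.}
Let $\zeta$ be the uniform design on $p$ points attaining the maximum in (\ref{ds}) for some $\theta\in\Theta$.
Multiplying all vectors by $L$ does not change the maximizers. So $(*)$ gives
\[
\Vert L\,M(\zeta,\thb)\,L-I_p/p\Vert\le\delta\qquad\mbox{for all }\ \thb\in\Theta .
\]
The design $\xi_k$ is a convex combination of such designs and of the initial design, whose weight tends to zero.
Hence $\Vert L\,M(\xi_k,\thb)\,L-I_p/p\Vert\le2\delta$ for all large $k$.
Since $d_*(\thb)\ge\det M(\xi^\circ,\thb)$, inequality (\ref{target}) yields
$\eff(\xi_k,\thb)\le(3/4)^{1-1/p}+\varepsilon$ for these $k$.
Applied to $\zeta$ with $\theta=\thb$, it yields the bound on $\effs(\thb)$.
\eop
\end{appendix}

\end{document}
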